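# Undecidability of the structure of optimal trajectories with several second-order state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a strongly convex linear-quadratic optimal control problem with rational coefficients, a fixed finite horizon, and several linearly independent second-order state constraints. No algorithm can determine, from a rational initial state, which sets of constraints are active along its solution. It is also undecidable whether the solution satisfies one given linear inequality, and whether imposing that inequality changes the optimal value. The solutions concerned have no touch points and satisfy uniform strict complementarity, but they have infinitely many boundary arcs. The problem has a finite symmetry group and a large number of constraints. The main step is a simulation of counter machines, for unbounded time, that survives every sufficiently small symmetric $C^2$ perturbation.

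## 1 Introduction

We study the detection of the structure of optimal trajectories, that is, of the succession of their active sets, for state constraints of second order [7]. A shooting method needs this information before it can start, since the structure determines both its unknowns and its equations.

Homotopy methods were designed to supply it automatically. Bonnans and Hermant [5] treated a scalar first-order constraint. Hermant [9] treated a scalar second-order constraint, under assumptions that include finitely many junction points and finitely many changes of structure. In [9, Remark 8.2] she expects an extension to several linearly independent constraints of order at most two. For such constraints, the shooting algorithm with finitely many junctions is analyzed in [6].

Infinitely many junctions are known to occur in other settings. Robbins [14] found them for third-order constraints. Zelikin, Lokutsievskiy and Hildebrand [15] found chaotic switching sequences in singular problems with control in a triangle. An infinite structure need not be inaccessible, however: that of Robbins repeats itself up to scaling and has a finite description. One may therefore ask whether some algorithm, of whatever kind, detects the structure for regular convex problems. After time discretization the answer is positive in the linear-quadratic case, since convex quadratic programs with rational data can be solved exactly in polynomial time [10].

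We show that in continuous time the answer is negative. For one fixed strongly convex problem, with double integrator dynamics and nonnegative positions, it is undecidable whether the second constraint is active whenever the first one is (Theorem 2.3). Only the rational initial state varies. Thus even the finite list of active sets that occur cannot be computed. Many questions on the long-time behavior of control systems are undecidable [4], and hybrid systems can compress infinite computations into finite time [2]. We know of no earlier result of this kind for the minimizer of a strongly convex problem on a fixed horizon.

The proof has two parts. In the preparatory part, we arrange that successive groups of entry times follow an approximation of a prescribed map. This alone gives no undecidability. The usual simulations of Turing machines in a bounded region store the tape in the digits of a coordinate [12], so an approximation error destroys them. Indeed, reachability that is robust to all small perturbations is decidable [1].

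The main part overcomes this obstruction by symmetry (Theorem 5.1). We construct a map such that every nearby map with the same finite symmetry group carries out a prescribed computation for unbounded time. The persistence of heteroclinic cycles under symmetric perturbations is classical [8], and heteroclinic networks can realize finite graphs [3]. Here they also carry unbounded counters, whose errors are summable although no coefficient is tuned.

Section 2 fixes the setting and states the main result. Section 3 solves the shooting equations for a family of problems, and section 4 chooses a problem in that family. Section 5 constructs the stable computation. Section 6 proves the main result, and section 7 discusses its scope.

## 2 Preliminaries

Let $A$ be a symmetric positive definite $m\times m$ matrix, and let $\lambda\in\mathbb R^m$ have positive entries. We consider

$$
(\mathcal P)\qquad \min_{u\in L^\infty(0,2;\mathbb R^m)}\ J(u):=\int_0^2\Big(\tfrac12u^\top Au+\lambda^\top x\Big)dt
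$$

subject to

$$
\ddot x=u,\qquad (x(0),\dot x(0))=y_0,\qquad x_i(t)\ge0\quad(1\le i\le m,\ 0\le t\le2).
$$

The constraints are of second order and linearly independent, since $\ddot x_i=u_i$. The strengthened Legendre–Clebsch condition holds, and the second variation is coercive on all of $L^2$.

**Notation.** Products, powers, positive parts and scalar functions of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)^\top$. The $C^k$ norms are built from Euclidean norms and the associated operator norms. A map is *equivariant* if it commutes with the group action under consideration.

The contact set of constraint $i$ is $I_i=\{t:x_i(t)=0\}$. Boundary arcs, interior arcs, and entry, exit and touch points are defined for each constraint as in [9]. The *active set* at time $t$ is $\{i:t\in I_i\}$.

**Optimality conditions.** We only need a sufficient condition.

**Definition 2.1.** A feasible trajectory with $x(0)>0$ is a *regular extremal* if, for some $t_*\in(0,2)$:

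1. The control $u$ is Lipschitz, and $x=0$ on $[t_*,2]$. On every $[0,t]$ with $t<t_*$, the control is piecewise polynomial, with finitely many arcs and no touch points.
2. The distribution $d\eta:=A\ddot u+\lambda\,dt$ is a nonnegative measure on $(0,2)$. Each $d\eta_i$ is carried by $I_i$, and $d\eta_i\ge\lambda_i\,dt$ on $I_i$.
3. At each entry or exit point of constraint $i$ before $t_*$, the third derivative of $x_i$ on the side of the interior arc is nonzero.

Conditions 2 and 3 include the analogues of uniform strict complementarity and of nontangential junctions in [9, (22)–(23)].

**Lemma 2.2.** *A regular extremal is the unique solution of $(\mathcal P)$, and every feasible $\tilde u$ satisfies*

$$J(\tilde u)-J(u)\ge\tfrac12\int_0^2(\tilde u-u)^\top A(\tilde u-u)\,dt.$$

*Proof.* After two integrations by parts, the difference of the two sides is $\int(\tilde x-x)^\top d\eta=\int\tilde x^\top d\eta\ge0$. There are no boundary terms, because the initial states agree and $u$ vanishes near $t=2$. ∎

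**Main result.**

**Theorem 2.3.** *There exist an integer $m$, rational data $A,\lambda$ as above, and a computable sequence of rational initial states, such that the solution of $(\mathcal P)$ from each of these states is a regular extremal and each of the following questions is undecidable on the sequence.*

*(a) Is $I_1\subset I_2$?*

*(b) Does the solution satisfy*

$$x_2(t)\le x_1(t)+x_3(t)+x_4(t)\quad\text{for all }t\in[0,2]\,?\tag{1}$$

*(c) Is the optimal value unchanged when (1) is added to the constraints?*

*More precisely, each instance of the halting problem can be decided from the answers to any one of these questions at three computable members of the sequence.*

## 3 The shooting equations

Fix $N\ge2$, a vector $b\in\mathbb R^N$, and a symmetric $N\times N$ matrix $W$. Assume that both are invariant under a group $G$ of permutations of $\{1,\dots,N\}$. Put

$$K(d)=(1+d)^2(1-d),\qquad \mathcal N(d)=b+WK(d).$$

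We construct a problem whose entry times approximately follow $\mathcal N$. In this section the constants in $O(\cdot)$ may depend on $N,b,W$.

### 3.1 Data and shooting parameters

Let $m=2(N+1)$. The coordinates of $x$ form two *layers*, numbered $0$ and $1$, each indexed by $0,\dots,N$. For small $\varepsilon>0$ set

$$
\hat B=4\begin{pmatrix}1&\varepsilon^2(\mathbf 1+\varepsilon b)^\top\\ \mathbf 1+\varepsilon b&\varepsilon W\end{pmatrix},\qquad B=\varepsilon\hat B,\qquad \Gamma=\begin{pmatrix}I&B\\B&I\end{pmatrix},
$$

$$\lambda=(1,\varepsilon^2\mathbf 1,1,\varepsilon^2\mathbf 1),\qquad \Lambda=\operatorname{diag}\lambda,\qquad A=\Lambda\Gamma^{-1}.\tag{2}$$

The matrix $A^{-1}=\Gamma\Lambda^{-1}$ is symmetric. It is congruent to $\Lambda^{1/2}\Gamma\Lambda^{-1/2}$, whose eigenvalues are close to $1$. Hence $A$ is positive definite.

For $\hat d\in[-\frac12,\frac12]^N$, with $\hat d_0:=0$, define the initial state $y_0(\hat d)$ by

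$$
(x_j(0),\dot x_j(0))=\Big(\frac1{72},\frac{\varepsilon\hat d_j}6\Big)\ \text{in layer }0,\qquad \Big(\frac5{1152},-\frac1{48}\Big)\ \text{in layer }1.\tag{3}
$$

The interior arcs will come in *generations* $k=-1,0,1,\dots$. Generation $k$ has one arc for each coordinate of layer $k\bmod2$. For $k\ge0$ its shooting parameter is $z^k=(r,\gamma,d,e)\in\mathbb R^{2+2N}$. With $d_0=e_0=0$, put

$$
q(s;r,\gamma)=\gamma(r-s)-\tfrac12(r-s)^2,\qquad \rho=3\varepsilon\gamma,\qquad q_j(s)=q(s;r+\rho d_j,\gamma+\varepsilon e_j).
$$

Starting from $c_0=0$ and $h_0=1$, define

$$
c_{k+1}=c_k+rh_k,\qquad h_{k+1}=\rho h_k,\qquad Q^k_j(t)=h_k^2\,q_j\big((t-c_k)/h_k\big).
$$

Also let $Q^{-1}_j(t)=q(t;r'_j,\gamma'_j)$, with unknowns $(r'_j,\gamma'_j)$ near $(\frac12,\frac13)$.

Let $J_0^+=[0,\frac23]$ and $J_0^-=\emptyset$. For $k\ge1$, let $J_k^+=[c_k-\frac23h_k,c_k+\frac23h_k]$, and let $J_k^-$ be the interval between $J_{k-1}^+$ and $J_k^+$. Write $J_k=J_k^-\cup J_k^+$ and $J_{-1}=\emptyset$. Denote by $u^k$ the control of layer $k\bmod 2$ on $J_k\cup J_{k+1}$. We prescribe

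$$
\begin{aligned}
u^k&=(Q^k+BQ^{k-1})_+,& u^{k-1}&=(I-B^2)Q^{k-1}+Bu^k&&\text{on }J_k^-,\\
u^{k-1}&=(Q^{k-1}+BQ^k)_+,& u^k&=(I-B^2)Q^k+Bu^{k-1}&&\text{on }J_k^+,
\end{aligned}\tag{4}
$$

and $u=0$ after $t_*=\lim c_k$. The arguments of the positive parts are called *switching functions*. The shooting equations express that each generation ends at rest on the boundary:

$$
\int_{J_k\cup J_{k+1}}u_j^k(t)\,(t,-1)\,dt=\begin{cases}(x_j(0),\dot x_j(0)),&k=-1,0,\\0,&k\ge1.\end{cases}\tag{5}
$$

We work in $\mathcal Z=\{z:(r,\gamma)\in\Delta,\ |d|_\infty\le\frac12,\ |e|_\infty\le E\}$, where $\Delta$ is a closed disc centered at $(1,\frac13)$.

**Proposition 3.1.** *There exist $\Delta$, $E$, and a polynomial map $\mathcal E$ with $|\mathcal E|_\infty<E$ on $[-\frac12,\frac12]^N$, such that the following holds for small $\varepsilon$. There are equivariant maps*

$$
\begin{aligned}
\Theta_\varepsilon(z)&=\Theta_0(z)+O(\varepsilon)\ \text{ in }C^2(\mathcal Z),\qquad \Theta_0(z):=(1,\tfrac13,\mathcal N(d),\mathcal E(d)),\\
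\iota_\varepsilon(\hat d)&=(1,\tfrac13,\hat d,0)+O(\varepsilon)\ \text{ in }C^1([-\tfrac12,\tfrac12]^N),
\end{aligned}
$$

*such that, if $z^k=\Theta_\varepsilon^k(\iota_\varepsilon(\hat d))$ stays in $\mathcal Z$, then (4), with a suitable $Q^{-1}$, defines a regular extremal with initial state $y_0(\hat d)$.*

*Proof. Step 1: switching functions.* In the *units of generation $k$*, time is $s=(t-c_k)/h_k$, controls are divided by $h_k^2$, and positions by $h_k^4$. For $k\ge1$, write $z^-,z,z^+$ for $z^{k-1},z^k,z^{k+1}$. In these units $\varepsilon Q_j^{k-1}$ becomes

$$\bar q_j(s)=\frac{\gamma^-+\varepsilon e_j^-}{3\gamma^-}(d_j^--s)-\frac\varepsilon2(d_j^--s)^2.$$

Up to positive factors, the switching functions on $J_k^-$ and $J_k^+$ are

$$S^-=q+\hat B\bar q,\qquad S^+=\bar q+\varepsilon^2\hat Bq.$$

For small $\Delta$ and $\varepsilon$, the quadratic polynomial $S_j^-$ is close to $-(3s+1)(s+1)/6$. On $s\le-\frac23$ it therefore has exactly one zero $a_j$, which is near $-1$, and its slope there is positive.

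On $|s|\le\frac23$ we have $S_j^+=(d_j^--s)/3+O(\varepsilon)$ in $C^1$. It has one zero $d_j^-+O(\varepsilon)$, with negative slope. These signs show that the formulas (4) agree at the common endpoints of their intervals.

*Step 2: the limit equations.* For $k\ge1$, equation (5) reads $M_j:=\int u_j^k\,(1,s)\,ds=0$. The contribution of $J_k$ is a finite sum of integrals of polynomials, with endpoints that are fixed or are simple zeros of $S^\pm$.

On $J_{k+1}^-$ we have $u^k=(I-B^2)q+\rho^2B(\cdot)_+$, and on $J_{k+1}^+$ we have $u^k=9\varepsilon\gamma^2(\cdot)_+$. The dots stand for the next switching functions, in the variable $(s-r)/\rho$. After changing to that variable, the integrals of the positive parts are analytic and $O(\varepsilon^2)$.

Consequently $M_j$ is analytic in $(z^-,z,z^+,\varepsilon)$ near $\mathcal Z^3\times\{0\}$. Since $q_j=O(\varepsilon)$ when $s-r=O(\varepsilon)$,

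$$M_j=\int_{a_j}^r\Big(q_j+\sum_i\hat B_{ji}(\bar q_i)_+\Big)(1,s)\,ds+O(\varepsilon^2).$$

All the $M_j$ coincide at $\varepsilon=0$. We may thus use the equivalent analytic equations $M_0=0$ and $(M_j-M_0)/\varepsilon=0$. At $\varepsilon=0$ they are

$$\int_{a_0}^r\Big(q(s;r,\gamma)+\tfrac43(-s)_+\Big)(1,s)\,ds=0,\qquad \int_{a_0}^r v_j(s)(1,s)\,ds=0,\tag{6}$$

where

$$v_j=3\gamma d_j\,\partial_rq+e_j\,\partial_\gamma q+\tfrac43\Big(b_j(-s)_++\sum_{i=1}^NW_{ji}(d_i^--s)_+\Big).$$

The moving endpoints contribute nothing, because the first integrand vanishes there.

The first equation holds at $(r,\gamma)=(1,\frac13)$. Indeed, then $a_0=-1$ and its scalar integrand is $\bar x''$, where

$$\bar x(s)=(1-|s|)^3(1+3|s|)/72.$$

The affine functions $\partial_rq=\gamma-r+s$ and $\partial_\gamma q=r-s$ are independent. The Jacobian of (6) in $z$ is therefore block triangular, with invertible $2\times2$ diagonal blocks.

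On $[-1,1]$, integration against $(1+3s)/2$ evaluates an affine function at $1$, and

$$\int_{-1}^1(d-s)_+\frac{1+3s}2\,ds=-\frac{K(d)}4.\tag{7}$$

At $(r,\gamma)=(1,\frac13)$, the second equation of (6) thus gives $d=\mathcal N(d^-)$. It then gives $e=\mathcal E(d^-)$ for a polynomial $\mathcal E$. Choose $E$ accordingly.

*Step 3: the recurrence.* The left side of (6) equals a mean Jacobian applied to $z-\Theta_0(z^-)$. For small $\Delta$ this matrix is invertible, by the same block structure. So (5), for $k\ge1$, is equivalent to

$$z=\Theta_0(z^-)+\varepsilon\,\Xi(z^-,z,z^+,\varepsilon),$$

with $\Xi$ smooth and equivariant.

Extend $\Theta_0$ and $\Xi$ by invariant cutoffs equal to $1$ near $\mathcal Z$ and $\mathcal Z^3$. The equivariant maps $\Theta$ with $\|\Theta-\Theta_0\|_{C^{2,1}}\le1$ form a complete space for the uniform norm. For small $\varepsilon$, the operator

$$\Theta\longmapsto\Theta_0+\varepsilon\,\Xi(\mathrm{id},\Theta,\Theta\circ\Theta,\varepsilon)$$

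preserves this space and is a contraction. Its fixed point $\Theta_\varepsilon$ has the stated expansion, and its orbits in $\mathcal Z$ solve the recurrence.

*Step 4: initial conditions.* On $J_0^+$ each switching function has one simple zero, near $\frac12$, where it becomes negative. Put $Y(r,\gamma)=\int_0^rq(s;r,\gamma)(s,-1)\,ds$. For generation $0$, take divided differences as in Step 2. The coupling to generation $-1$ is independent of $j$ up to $O(\varepsilon^2)$. Hence the equations for $k=-1,0$ reduce at $\varepsilon=0$ to

$$Y(r'_j,\gamma'_j)=Y(\tfrac12,\tfrac13),\qquad Y(r,\gamma)=Y(1,\tfrac13),\qquad DY(r,\gamma)(3\gamma d_j,e_j)=(0,\hat d_j/6).$$

The matrix $DY$ is invertible at both points, and $\partial_rY(1,\frac13)=(0,\frac16)$. So $(r_j',\gamma_j')=(\frac12,\frac13)$, $z^0=(1,\frac13,\hat d,0)$ is a nondegenerate solution. Cut off the $O(\varepsilon)$ terms as before and substitute $z^1=\Theta_\varepsilon(z^0)$. The implicit function theorem gives $Q^{-1}$ and $\iota_\varepsilon$, and local uniqueness gives equivariance.

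*Step 5: optimality.* The $h_k$ decrease geometrically, and $t_*<2$. By (5), each coordinate vanishes between the entry zero of one generation and the exit zero of the next generation in its layer.

Within generation $k$, we have $u_j^k>0$ on $(a_j,-\frac23]$. On $J_{k+1}^-$ we have $u^k_j=q_j+O(\varepsilon^2)>0$, because $\rho/6\le r+\rho d_j-s\le\frac12$. Positivity continues on $J_{k+1}^+$ up to the entry zero. Thus $x_j>0$ on both end portions of the arc. On $|s|\le\frac23$, it is close to $\bar x>0$. The same arguments apply to the truncated generations $-1$ and $0$.

Put $P=\Gamma^{-1}u$, so that $d\eta=\Lambda(\ddot P+\mathbf 1\,dt)$. By (4), the part of $P$ in layer $k\bmod2$ equals

$$\max(Q^k,-BQ^{k-1})\ \text{on }J_k^-,\qquad Q^k\ \text{on }J_k^+\cup J_{k+1}^-,\qquad \max(Q^k,-BQ^{k+1})\ \text{on }J_{k+1}^+.$$

Since $\ddot Q^k=-\mathbf 1$, the measure $d\eta_j$ vanishes on interior arcs. It has positive atoms at junctions, and density $\lambda_j(1+(B\mathbf 1)_j)\ge\lambda_j$ on boundary arcs. There is no singular term at $t_*$, where $u$ and $\dot u$ tend to zero. After $t_*$ the density is $\lambda_j$. Finally, condition 3 of Definition 2.1 holds because the zeros in Step 1 are simple. ∎

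### 3.2 Order of the junction points

Here $x_1,x_2$ are coordinates $1,2$ of layer $0$, and $x_0,x_0'$ are the coordinates of index $0$ in layers $0$ and $1$. In (1), the last two are renamed $x_3,x_4$.

**Lemma 3.2.** *Fix $\beta_0>0$. For small $\varepsilon$, the extremals of Proposition 3.1 have the following properties.*

*(i) Suppose that $d_1^k\ge d_2^k+\beta_0$ and $\mathcal N_1(-d^k)\ge\mathcal N_2(-d^k)+\beta_0$ for all $k\ge0$. Then $I_1\subset I_2$ and (1) holds.*

*(ii) Suppose that $0\le d_1^k\le d_2^k-\beta_0$ for some even $k$. Then both conclusions fail.*

*Proof.* Along the orbit, $(r,\gamma)=(1,\frac13)+O(\varepsilon)$. In the units of generation $k+1$, coordinate $j$ of generation $k$ enters at $d_j^k+O(\varepsilon)$, and

$$\varepsilon x_j(s)=(d_j^k-s)_+^3/18+O(\varepsilon)\qquad(|s|\le\tfrac23).\tag{8}$$

In case (ii), constraint $1$ therefore enters before constraint $2$. At $s=0$, the quantity $x_2-x_1-x_0$ is positive and of order $1/\varepsilon$, while $x_0'=O(1)$. This proves (ii).

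To compare exit times, test the second equation of (6) against $(1-3s)/2$. The identity $(d-s)_+=(d-s)+(s-d)_+$ and the reflection of (7) give $v_j(-1)=\mathcal N_j(-d^-)/3$. The limiting switching function has slope $\frac13$ at $-1$, so

$$a_j-a_0=-\varepsilon\,\mathcal N_j(-d^-)+O(\varepsilon^2).$$

In case (i), constraint $1$ thus exits earlier and enters later than constraint $2$. Hence $I_1\subset I_2$.

It remains to check (1) on $J_k\cup J_{k+1}$ for even $k$. In the units of generation $k$, we have $x_1-x_2=O(\varepsilon)$. For $|r-s|\le\sigma$,

$$q_1-q_2=\varepsilon\big((d_1-d_2)/3+O(\sigma)\big)+O(\varepsilon^2).$$

Fix $\sigma$ small. On $J_{k+1}$, the control $u^k$ is $q+O(\varepsilon^2)$ or the positive part of such an expression. So $u_1\ge u_2$ for $s\ge r-\sigma$, and backward integration gives $x_1\ge x_2$ there.

For $-\frac12\le s\le r-\sigma$, the coordinate $x_0=\bar x+O(\varepsilon)$ is bounded below by a positive constant. For $s\le-\frac12$, the coordinate $x_0'$ is nonincreasing, and (8) bounds it below by $1/(144\varepsilon)+O(1)$. This proves (1). ∎

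## 4 Choice of the coupling

The matrix $W$ must be symmetric, because $A$ is. We show that an iterate of $\mathcal N$ can nevertheless approximate any equivariant map. For the simulation of asymmetric threshold networks by symmetric ones, compare [13].

**Proposition 4.1.** *Let a finite group $G$ act on $\mathcal X=\mathbb R^{n_0}$ by signed permutations that fix the coordinate $\xi_1$. Let $F:\mathcal X\to\mathcal X$ be smooth and equivariant. Let $\mathcal B$ be a closed ball centered at $0$ with $F(\mathcal B)\subset\operatorname{int}\mathcal B$, and let $\delta>0$.*

*There exist $N$, a permutation action of $G$ on $\mathbb R^N$, invariant rational $b$ and $W=W^\top$, an even integer $p$, a number $\beta\in(0,1)$, and affine coordinates $d=d(\xi,\zeta)$ on $\mathbb R^N$, with the following properties. The group acts as given on $\xi$ and orthogonally on $\zeta$. The map $d(\cdot,0)$ has rational coefficients. With $\Omega=\mathcal B\times\{|\zeta|\le1\}$:*

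*(i) $\|\mathcal N^p-(F,0)\|_{C^2(\Omega)}\le\delta$ in these coordinates.*

*(ii) For $0\le k\le p$ and $d\in\mathcal N^k(\Omega)$, we have $d\in(\frac14,\frac12)^N$ and $\mathcal N_1(-d)\ge\mathcal N_2(-d)+1$.*

*(iii) We have $|d_1-d_2-\beta\xi_1|\le\beta/8$ on $\Omega$, and $d_1-d_2\ge\beta/2$ on $\mathcal N^k(\Omega)$ for $0<k<p$.*

*Proof. Step 1: a quadratic map.* Choose a rational point $v^*=(v,0,\dots,0)\notin\mathcal B$ with $v\ge1$. Take rational equivariant polynomial maps $H_1,\dots,H_6$ with

$$H_i(v^*)=v^*,\qquad DH_i(v^*)=0,$$

such that $H_1$ is close to $F$ in $C^2(\mathcal B)$ and the others are close to the identity. They are obtained by polynomial approximation, a small affine correction, and averaging over $G$. Then $\hat F=H_6\circ\dots\circ H_1$ is as close to $F$ as desired.

Each $H_i$ is a composition of the same number $p_0$ of rational equivariant maps of degree at most two. To see this, adjoin the tensor powers of $\xi$ one at a time, and finish with an affine map averaged over $G$. Put $p=6p_0$, and denote all the factors by $\phi_l:V_l\to V_{l+1}$, where $l\in\mathbb Z/p$ and $V_0=\mathcal X$.

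Let $v_l^*$ be the successive images of $v^*$. Any $2p_0-1$ consecutive factors include all the factors of some $H_i$. Therefore

$$\text{a product of }2p_0-1\text{ consecutive matrices }D\phi_l(v_l^*)\text{ is zero.}\tag{9}$$

Define $\Phi$ on $\prod_lV_l$ by $\Phi(v)_{l+1}=\phi_l(v_l)$. Put $v(\xi)=(\xi,v_1^*,\dots,v^*_{p-1})$ and $v^k=\Phi^k(v(\xi))$. Then $v^k_l=v^*_l$ unless $l\equiv k$, and $v^p=v(\hat F(\xi))$.

*Step 2: symmetrization.* Take a finite $G$-invariant set of rational affine forms whose squares span the polynomials of degree at most two. Let the first form be the coordinate $\xi_1$ of $V_0$, and the second be $0$. Writing the vector of forms as $Sv+\bar s$, we have

$$\Phi(v)=R(Sv+\bar s)^2$$

for a rational matrix $R$, which we make equivariant by averaging. Put $U=SR$. Its second row vanishes. By adjusting a coefficient of the zero form in $R$, we also arrange that $(U\mathbf 1)_1=1$.

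Consider

$$\Psi(\alpha,\pi)=\big(\bar s+U(\alpha^2+\pi^2),\ 2U^\top(\alpha\pi)\big).$$

In the coordinates $y=(\pi+\alpha,\pi-\alpha)\in\mathbb R^N$, this is $y\mapsto c+Vy^2$, with

$$c=\begin{pmatrix}\bar s\\-\bar s\end{pmatrix},\qquad V=\frac12\begin{pmatrix}U+U^\top&U-U^\top\\U^\top-U&-U-U^\top\end{pmatrix}.$$

The matrix $V$ is symmetric, and $c,V$ are invariant. Moreover $(V\mathbf 1)_1=1$ and $(V\mathbf 1)_2=0$. The affine embedding $\jmath(\xi)=(Sv(\xi)+\bar s,0)$ satisfies $\Psi^p\circ\jmath=\jmath\circ\hat F$.

*Step 3: transverse directions.* We claim that the range of $D\Psi^p(\jmath(\xi))$ is tangent to $\jmath(\mathcal X)$. After one step, a tangent vector has the form $(Sw,R^\top w')$. For $k=1,\dots,p-1$ it then evolves by

$$w\mapsto D\Phi(v^k)w,\qquad w'\mapsto D\Phi(v^k)^\top w'.$$

For $l\ne0$, the final component $w_l$ has passed through $p-1$ consecutive matrices evaluated at the points $v^*_i$. It vanishes by (9).

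The final component $w'_l$ involves the transposed product of the matrices $D\phi_{l+i}(v_{l+i}^{p-1-i})$, $0\le i\le p-2$. The argument is $v^*_{l+i}$ unless $2i\equiv-1-l\pmod p$, which happens at most twice. The other factors form at most three runs, one of length at least $(p-3)/3=2p_0-1$. Thus $w'_l=0$, and the claim follows.

Write $y=\jmath(\xi)+\kappa\zeta$, with $\zeta$ orthogonal to the direction of $\jmath(\mathcal X)$. By the claim, the transverse component of $\Psi^p$ vanishes to second order on $\zeta=0$. Hence $\Psi^p\to(\hat F,0)$ in $C^2(\Omega)$ as $\kappa\to0$. Fix $\kappa$ small.

*Step 4: passage to $\mathcal N$.* We have $K(\frac13+t)=\frac{32}{27}-2t^2-t^3$. For small rational $\beta>0$ put

$$d=\tfrac13\mathbf 1+\beta y,\qquad W=-\frac V{2\beta},\qquad b=\tfrac13\mathbf 1+\beta c-\tfrac{32}{27}W\mathbf 1.$$

In the variable $y$, the map $\mathcal N$ is $y\mapsto c+Vy^2+\frac\beta2Vy^3$. This gives (i) and the first part of (ii). Since $K(-\frac13)=\frac{16}{27}$, for bounded $y$ we have

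$$\mathcal N(-d)=\frac8{27\beta}V\mathbf 1+O(1),$$

which gives the second part. Finally, $y_1-y_2$ equals $\xi_1$ at $\jmath(\xi)$, and is at least $1$ at $\Psi^k(\jmath(\xi))$ for $0<k<p$. For small $\kappa$ and $\beta$, this gives (iii). ∎

## 5 Stability of a computation under symmetric perturbations

Write $\mathcal B'$ for the ball concentric with $\mathcal B$ and of half its radius. Auxiliary notation introduced in this section is local to it.

**Theorem 5.1.** *Let $\mathsf H$ be a recursively enumerable set of positive integers. There exist $G,\mathcal X,F,\mathcal B$ as in Proposition 4.1, a number $\delta>0$, and a computable family of rational points $\xi^{n,j}\in\mathcal B'$, for $n\ge1$ and $j\in\{0,1,2\}$, with the following property.*

*Let $G$ act orthogonally on a Euclidean space of any dimension, and let $Z\subset\{|\zeta|\le2\}$ be a compact convex invariant neighborhood of $0$ in it. Let $\tilde F:\mathcal B\times Z\to\mathcal B\times Z$ and $\iota:\mathcal B'\to\mathcal B\times Z$ be equivariant, with*

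$$\|\tilde F-(F,0)\|_{C^2}\le\delta,\qquad\|\iota-(\mathrm{id},0)\|_{C^1}\le\delta.$$

*Then for each $n$, and for at least two values of $j$, the $\tilde F$-orbit of $\iota(\xi^{n,j})$ satisfies*

$$\xi_1\ge\tfrac12\ \text{at all times if }n\notin\mathsf H,\qquad \xi_1\le-\tfrac12\ \text{at some time if }n\in\mathsf H.$$

The idea is to store a large number $D$ as the slope $2^{-D}$ of a very short planar vector. Symmetry preserves this slope during arbitrarily long waits. Copying $D$ multiplies it by an unknown constant, but all stored numbers will pass through the same copying operations. Their ratios can therefore hold the counters.

### 5.1 Description of the map

An instruction of a counter machine tests which counters vanish. It may then increment one counter or decrement a positive one, and it selects the next instruction. Every recursively enumerable set is the halting set of such a machine, with the input in one counter and the other counters initially zero [11]. Fix a machine with counters $c_2,\dots,c_\ell$ that halts on input $c_2$ exactly when

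$$4^n/2<c_2<2\cdot4^n\quad\text{for some }n\in\mathsf H.\tag{10}$$

**Variables.** The space $\mathcal X$ has the following coordinates.

- A program state $\xi_1$, an option $\omega$, and a point in a plane whose angle is the *phase*. The group acts trivially on these.
- *Timers* $s_2,\dots,s_\ell\in\mathbb R$, each with its own sign change.
- *Registers* labeled $0,1,\dots,\ell$ and $H$. Each is a vector $(a,a')\in\mathbb R^2$, with its own group generated by the two sign changes and the exchange of $a$ and $a'$.

The group $G$ is the direct product of these groups. For a register with $a,a'>0$, its *radius* is $\sqrt{a^2+a'^2}$, its *slope* is $2a'/a$, and its *content* is $D=-\log_2(2a'/a)$. The radius of $H$ is denoted by $s_1$.

**Commands.** To *raise* a scalar $v$ is to replace it by $U(v)$. Here $U$ is smooth, odd and nondecreasing, with $U(v)=2v$ on $[0,\frac14]$ and $U=1$ on $[\frac12,\infty)$. To *lower $v$ at rate $\alpha$* is to multiply it by $2^{-\alpha}$. To *round* it is to apply a smooth function equal to the nearest integer near each relevant integer.

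A *cycle* consists of the tasks

$$\text{Store},\ \text{Fetch}_1,\ \text{Copy}_1,\ \dots,\ \text{Fetch}_{\ell+1},\ \text{Copy}_{\ell+1},\ \text{Race},\ \text{Decide}.$$

In $\text{Fetch}_i$ and $\text{Copy}_i$, the *source* is register $i\bmod(\ell+1)$ and the *target* is register $i-1$. In the other tasks the target is register $0$.

Put $\kappa=1/(30(\ell+3))$. By default, the radius and slope of the target are raised. All other radii and all timers are lowered at rate $\kappa$, and all other slopes are held unchanged. Also, $\xi_1$ is set to $1$ and $\omega$ to $0$. The exceptions are as follows.

| Task | Commands overriding the defaults | Awaited variables |
|---|---|---|
| Store | Raise $s_1,\dots,s_\ell$. Round $\xi_1$. Set the slope of $H$ to $\operatorname{code}(\xi_1)$ and $\omega$ to $\operatorname{opt}(\xi_1)$. | $s_2,\dots,s_\ell$ |
| $\text{Fetch}_i$ | Raise the source radius. If $i=1$, round $\omega$. | source radius |
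| $\text{Copy}_i$ | Raise the source radius and slope. Lower the target slope at rate $1$, or at rate $16$ if $i=1$ and $\omega=1$. If $i\le\ell$, lower $s_i$ at rate $2\kappa$. If $i=1$, round $\omega$. | source slope |
| Race | Raise $s_1,\dots,s_\ell$. | $s_1$ |
| Decide | Raise $s_1,\dots,s_\ell$. Set $\xi_1$ to the next program state, as a function of the slope of $H$ and the timers. | none |

The codes are distinct numbers in $[\frac12,1]$. Every function of discrete information is extended smoothly so as to be constant near each relevant value.

**Program.** A *round* consists of $\ell$ cycles, and $\omega_i$ denotes the option in its $i$th cycle. One machine instruction takes two rounds.

In the first round every option is $1$. At the Decide task of its first cycle, $c_i$ is declared zero if $s_i\le\frac14$, and positive if $s_i\ge\frac34$. No other Decide task depends on the timers.

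In the second round, to decrement $c_i$, take $\omega_i=1$ and all other options $0$. To increment $c_i$, take $\omega_i=0$ and all other options $1$. If no counter changes, take all options $0$.

This requires finitely many program states. Number them by positive integers, except for the halting state, which is $-1$.

**Sequencing.** Place the tasks at spacing $50$ on the phase circle. Let $\varphi\in[-25,25]$ be the phase relative to the current task. Take smooth even functions $\psi,\chi$ with values in $[0,1]$, such that:

- $\psi=1$ on $[-1,1]$ and $\psi=0$ outside $[-2,2]$;
- $\chi(v)=0$ exactly when $|v|\le\frac18$, and $\chi(v)=1$ when $|v|\ge\frac14$.

Let $\bar\chi$ be the product of $\chi(v)$ over the awaited variables, the empty product being $1$. If the task commands $v\mapsto Tv$, define $F$ by

$$v\mapsto v+\psi(\varphi/10)(Tv-v),\qquad \varphi\mapsto\varphi+1-(1-\bar\chi)\psi(\varphi)(\varphi+1).\tag{11}$$

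In the phase plane, $F$ also retracts a neighborhood of the circle onto it.

A slope will be read or changed only when its radius is near $1$ and its absolute value is below $\frac32$. The slope of $H$ will stay away from $0$. On these regions the commands extend by symmetry, while near the origin of a register they are scalar multiplications. Thus (11) defines a smooth equivariant map on an invariant open set. Multiply it by an invariant cutoff equal to $1$ near the compact regions used below, and take $\mathcal B$ sufficiently large.

At the start, $\varphi=-25$ for Store, $\xi_1$ is the initial program state, and $\omega=0$. The timers, and the radii and slopes of registers $0$ and $H$, are $1$. Register $i\in\{1,\dots,\ell\}$ is $(1,2^{-D_i-1})$, for large integers $D_i$ chosen later. Irrational coordinates are replaced by fixed rational approximations within $\delta$.

### 5.2 Error estimates

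From now on, constants depend only on $F$. Let $w_t=(\xi_t,\zeta_t)$ be the perturbed orbit. The estimates below are applied successively, task by task, until the machine halts. They show inductively that the orbit stays where the commands above are valid.

Let $\sigma\in G$ change the sign of one coordinate $v$, and write $w^\sigma=(w-\sigma w)/2=(v,\zeta^\sigma)$. By equivariance, $\tilde F(w)^\sigma=(\tilde F(w)-\tilde F(\sigma w))/2$. Averaging $D\tilde F$ on the segment from $\sigma w$ to $w$ gives

$$\tilde F(w)^\sigma=M(w)w^\sigma,\qquad M(w)=\begin{pmatrix}f(\xi)&0\\0&0\end{pmatrix}+E(w).\tag{12}$$

Here $f=F_v/v$ is smooth, and both the norm and the Lipschitz constant of $E$ are at most $\delta$. Under our commands, $f$ lies in a fixed compact subset of $(0,\infty)$.

For small $\delta$, these matrices preserve the cone $\{v>0,\ |\zeta^\sigma|\le v\}$. The initial vector lies in this cone, because equivariance gives $|\iota(\xi)^\sigma-(v,0)|\le\delta v$. Consequently, at each step, radii, slopes and timers obey (11) up to a *factor* $1+O(\delta)$, however small they are. The other variables obey it up to an additive error $O(\delta)$.

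The *waiting period* of a task starts when $|\varphi|\le1$ for the first time, and lasts while $\bar\chi=0$. During this period, (11) resets $\varphi$ to $0$ and applies the commands in full. The period is finite, because the awaited variables are positive and are being raised. At least eight further full steps follow, which bring them to $1+O(\delta)$. Outside its waiting period, a task takes a bounded number of steps.

**Lemma 5.2.** *Let $M_t,M_t'$ be two sequences of matrices of the form (12). Let two vectors, initially in the cone, evolve under these sequences. Their first coordinates satisfy*

$$\Big|\log\frac{v_T}{v_T'}-\log\frac{v_0}{v_0'}\Big|\le C\Big(\delta+\sum_{t<T}\|M_t-M_t'\|\Big).$$

*Proof.* Write the first vector as $v_t(1,\pi_t)$. In block notation,

$$\frac{v_{t+1}}{v_t}=f+E_{11}+E_{12}\pi_t,\qquad \pi_{t+1}=\frac{E_{21}+E_{22}\pi_t}{f+E_{11}+E_{12}\pi_t}.$$

Both $|\pi_{t+1}-\pi'_{t+1}|$ and the change in $\log(v_t/v'_t)$ are at most $C\delta|\pi_t-\pi'_t|+C\|M_t-M'_t\|$. Sum these inequalities, with $C\delta\le\frac12$. ∎

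**Lemma 5.3 (storage).** *While the slope of a register is held, its content changes by $O(\delta)$ in total, whatever the duration.*

*Proof.* Let $\tau$ exchange the two coordinates of the register, and let $\sigma$ change the sign of $a'$. Both $w_t$ and $\tau w_t$ are orbits of $\tilde F$. The vectors $w_t^\sigma$ and $(\tau w_t)^\sigma$ have first coordinates $a'_t$ and $a_t$. Since $F$ holds the slope, $f(\xi_t)=f(\tau\xi_t)$, and hence

$$\|M(w_t)-M(\tau w_t)\|\le\delta|w_t-\tau w_t|.$$

Let $\varrho_t$ be the radius. Equivariance and the bound on the $\zeta$-component of $\tilde F$ give

$$|w_{t+1}-\tau w_{t+1}|\le2\varrho_{t+1}+\delta|w_t-\tau w_t|.$$

Apart from a bounded number of steps, the radius first decreases geometrically and then, while it is awaited, increases geometrically up to $\frac18$. Thus $\sum\varrho_t\le C$ and $\sum|w_t-\tau w_t|\le C$. Apply Lemma 5.2. ∎

In particular, Decide recovers the program state that Store placed in $H$.

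**Lemma 5.4 (copying).** *There are constants $\mu_1,\dots,\mu_{\ell+1}=1+O(\delta)$ and $\nu=16+O(\delta)$, depending only on $\tilde F$, with the following property. If the source has content $D\ge0$, then $\text{Copy}_i$ lasts $(1+O(\delta))D+O(1)$ steps and leaves in the target the content*

$$\mu_1\nu^\omega D+O(1)\quad(i=1),\qquad \mu_iD+O(1)\quad(i>1).$$

*Here $\omega\in\{0,1\}$ is the option of the cycle.*

*Proof.* Use radius and slope as coordinates for the source and target, polar coordinates for the phase, and Cartesian coordinates elsewhere. The waiting period takes place in a fixed convex region on which $(F,0)$ is affine and diagonal. The source slope has multiplier $2$. All other multipliers lie in $[0,2^{-\kappa}]$.

By the contraction principle, applied after inverting the expanding coordinate, $\tilde F$ has a fixed point $w_*$ within $O(\delta)$ of the fixed point of this affine map. It depends only on $i$ and, if $i=1$, on the option. In particular, it does not depend on the program state: $\xi_1$ has been reset, and $H$ is being contracted.

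Let $\alpha_t$ and $\beta_t$ be the norms of the expanding and contracting parts of $w_t-w_*$. Then

$$\alpha_{t+1}\ge2\alpha_t-C\delta(\alpha_t+\beta_t),\qquad \beta_{t+1}\le2^{-\kappa}\beta_t+C\delta(\alpha_t+\beta_t).$$

The bounded quantity $\alpha_t-\beta_t$ therefore increases at each step by at least a fixed positive multiple of $\alpha_t+\beta_t$. Hence $\sum|w_t-w_*|\le C$ over the waiting period.

Apply Lemma 5.2 to the coordinate $a'$ of the source, taking for $M_t'$ the constant matrix $M(w_*)$. This matrix has an eigenvector in the cone, given by the fixed point of the contraction $\pi_t\mapsto\pi_{t+1}$. Its eigenvalue is $\Lambda_+=2+O(\delta)$. Over $T$ steps, the source slope is thus multiplied by $\Lambda_+^Te^{O(1)}$.

Likewise, the target slope is multiplied by $\Lambda_-^Te^{O(1)}$, where $\Lambda_-$ is within $O(\delta)$ of $2^{-1}$ or $2^{-16}$. It follows that $T=D/\log_2\Lambda_++O(1)$, and that the new content is

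$$\frac{\log(1/\Lambda_-)}{\log\Lambda_+}\,D+O(1).$$

These quotients define the $\mu_i$ and $\mu_1\nu$. ∎

Let $D_1,\dots,D_\ell$ be the contents at the start of a cycle. By the last two lemmas, the cycle transforms them into

$$(\mu_2D_2,\ \dots,\ \mu_\ell D_\ell,\ \mu_{\ell+1}\mu_1\nu^\omega D_1)+O(1).$$

In a round, each content passes once through every copying task and returns to its register. With $\mu=\prod_i\mu_i$, a round therefore acts by

$$D_i\longmapsto\mu\,\nu^{\omega_i}D_i+O(1),\qquad1\le i\le\ell.\tag{13}$$

The unknown constants $\mu$ and $\nu$ are exactly the same for all registers and all rounds.

**Lemma 5.5 (comparison).** *There is an integer $L$ such that, for small $\delta$, the following holds as long as the stored contents have stayed above $L/2$. Put $D_{\max}=\max_{1\le i\le\ell}D_i$ at the start of a cycle. Throughout its Decide task,*

$$s_i\le\tfrac14\ \text{ if }D_i-D_1\ge\frac{D_{\max}}{100},\qquad s_i\ge\tfrac34\ \text{ if }D_1-D_i\ge\frac{D_{\max}}{100}.$$

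*Proof.* Let $T$ be the length of the cycle, and $T^-$ that of the previous cycle, with $T^-=0$ initially. The copying tasks take at most $CD_{\max}$ steps.

Each of the $\ell+3$ other waiting periods undoes a lowering, at rate at most $2\kappa$, that lasted at most $T^-+T$ steps. It therefore takes at most $3\kappa(T^-+T)+C$ steps. Our choice of $\kappa$ gives

$$T\le\tfrac19T^-+CD_{\max}.$$

The number $D_{\max}$ cannot fall by more than half in one cycle. By induction, $T\le C'D_{\max}$.

At the end of Store, $s_1$ and $s_i$ are $1+O(\delta)$. They are then lowered at the same rate, except during $\text{Copy}_1$ and $\text{Copy}_i$. Until one of them exceeds $\frac14$ during Race,

$$\log_2(s_1/s_i)=\kappa(D_i-D_1)+O(\delta D_{\max}+1).$$

For small $\delta$ and large $L$, the first term dominates and is large in absolute value. Only a bounded number of steps separate the arrival of $s_1$ at $\frac18$ from the end of Decide. The result follows. ∎

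### 5.3 Proof of Theorem 5.1

Define $\xi^{n,j}$ by the initial contents

$$D_2=L,\qquad D_1=2^{4^{n+1}+j}L,\qquad D_i=4D_1\quad(3\le i\le\ell).$$

These points do not depend on $\tilde F$. Write $D_i/D_1=\theta_i\nu^{-c_i}$, with $c_i$ an integer and $1\le\theta_i<\nu$. For $i\ge3$, we get $c_i=0$ and $\theta_i=4$. Since $\log_2\nu=4+O(\delta)$, we also get $4^n/2<c_2<2\cdot4^n$.

Call $j$ *good* if $1.3\le\theta_2\le\nu/1.3$. Modulo $\log_2\nu$, the excluded values of $\log_2\theta_2$ form an arc of length $2\log_21.3<1$. The three values under consideration are at mutual distance at least $1$. So at least two values of $j$ are good. Fix one of them.

We claim that the program follows the machine, and that at the start of every instruction

$$\frac1{1.05}\le\frac{D_i/D_1}{\theta_i\nu^{-c_i}}\le1.05\qquad(2\le i\le\ell),\tag{14}$$

where the $c_i$ are the current counters and the $\theta_i$ keep their initial values.

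Assume (14) at the start of an instruction. Then $D_i\ge1.2D_1$ if $c_i=0$, and $D_i\le D_1/1.2$ otherwise. Also $D_{\max}\le14D_1$. By Lemma 5.5, all zero tests are answered correctly.

By (13), the two rounds then change the ratios exactly as the instruction requires, up to a factor $1+O(1/\min_iD_i)$. Over these two rounds every content grows by a factor of at least $8$, and it never falls below half its starting value. The total logarithmic error in (14) is therefore at most

$$O(\delta/L)+C\sum_{k\ge0}\frac1{8^kL}.$$

Enlarge $L$ so that this is less than $\log1.05$. The induction closes.

By (10), the machine halts exactly when $n\in\mathsf H$. While it runs, $\xi_1\ge1-O(\delta)$. If it halts, $\xi_1$ reaches $-1+O(\delta)$. ∎

## 6 Application to the detection of the structure

*Proof of Theorem 2.3.* Let $\mathsf H$ be the halting set, and take $G,F,\mathcal B,\delta,\xi^{n,j}$ from Theorem 5.1. Apply Proposition 4.1 with accuracy at most $\delta/3$, and small enough that $\mathcal N^p(\Omega)\subset\operatorname{int}\Omega$. Apply Proposition 3.1 to the resulting $b$ and $W$.

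Append to $\zeta$ a small multiple of $(r-1,\gamma-\frac13,e)$. In these coordinates, the set $\{z\in\mathcal Z:d\in\Omega\}$ is a product $\mathcal B\times Z$ as in Theorem 5.1. Since $\Theta_0$ depends only on $d$, a sufficiently small multiple ensures

$$\|\Theta_0^p-(F,0)\|_{C^2}\le2\delta/3.$$

The first $p$ images of this set under $\Theta_0$ lie in the interior of $\mathcal Z$, and the last lies in the interior of $\mathcal B\times Z$.

Now fix a sufficiently small rational $\varepsilon$. The same inclusions hold for $\Theta_\varepsilon$, and the maps

$$\tilde F=\Theta_\varepsilon^p,\qquad \iota(\xi)=\iota_\varepsilon(d(\xi,0))$$

satisfy the assumptions of Theorem 5.1. The data (2) are rational. By (3), the initial states

$$y_0^{n,j}=y_0\big(d(\xi^{n,j},0)\big)$$

are rational and computable from $(n,j)$. All the corresponding orbits stay in $\mathcal Z$. By Proposition 3.1 and Lemma 2.2, the solutions are regular extremals.

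Fix $n$ and one of the at least two values of $j$ supplied by Theorem 5.1.

If $n\notin\mathsf H$, then $\xi_1\ge\frac12$ at every generation divisible by $p$. In between, $d^k$ is within $O(\varepsilon)$ of the corresponding image of $\Omega$ under an iterate of $\mathcal N$. Proposition 4.1(ii)–(iii) gives the assumptions of Lemma 3.2(i), with $\beta_0=\beta/4$. The answers to (a) and (b) are positive.

If $n\in\mathsf H$, then $\xi_1\le-\frac12$ at some generation divisible by $p$. That generation is even, so Lemma 3.2(ii) applies. Both answers are negative.

Finally, (c) has the same answer as (b). If the solution satisfies (1), the value is unchanged. If it violates (1), every trajectory satisfying (1) has a control at $L^2$ distance bounded below from the optimal one. By Lemma 2.2, the value then increases strictly.

For each of the three questions, the majority answer at $y_0^{n,0},y_0^{n,1},y_0^{n,2}$ thus decides whether $n\in\mathsf H$. ∎

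## 7 Remarks

**Remark 7.1.** The extremals used here have infinitely many boundary arcs. Theorem 2.3 therefore does not exclude an extension of the algorithm of [9] that retains the finiteness assumptions of that paper. It shows that linear independence, strong convexity and uniform strict complementarity cannot replace them. Nor can a general algorithm return a finite description of the infinite structure, such as an initial segment and a period, from which the list of active sets could be read. The theorem concerns exact questions, and is no obstacle to approximating the control or the value.

**Remark 7.2.** No coefficient is tuned: every sufficiently small rational $\varepsilon$ works, and Theorem 5.1 holds on a neighborhood in the space of equivariant maps. Symmetry, on the other hand, is essential to (12) and Lemma 5.3. We make no claim about problems without symmetry.

**Remark 7.3.** The number of constraints is very large, and we have not estimated it. We do not know the least number for which the structure is undecidable. We also leave open whether one can decide that a given instance of $(\mathcal P)$ has finitely many junction points.
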